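\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\bbox}{\hfill$\Box$}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newproof{pf}{Proof}
\newproof{pot}{Proof of Theorem \ref{thm:main}}
\newproof{pol}{Proof of Lemma \ref{lem:family}}

\begin{document}
\begin{frontmatter}
\title{One-way controllability of a planar double pendulum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A frictionless planar double pendulum is driven by an actuator which applies to the two links torques proportional to their masses, and which acts in one direction only. We prove that if the outer link is at most half as long as the inner one, then for all masses KAM tori enclose a set of states that no such control can leave. If the outer link is longer than this and the inner bob is sufficiently light, then any state can be steered to any other by switching on and off a torque of any prescribed strength. Corresponding results are proved for other torque ratios.
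\end{abstract}
\end{frontmatter}

\section{Introduction}

The double pendulum is a standard test case for control with fewer inputs than degrees of freedom. Global controllability of pendulum systems by one bounded input was studied by Kayumov \cite{Kay}, and controllability at the equilibria of a chain on a cart in \cite{LLM}. Caiado \cite{Cai} considered a double pendulum on which the control acts through the generalized forces $m_1u$ and $m_2u$. Her argument for controllability follows Lobry and Bonnard \cite{Lob,Bon}. It uses the recurrence of the free motion, and the fact that $-u$ is admissible together with $u$.

Here we ask whether the second ingredient is needed. \emph{Is this pendulum controllable when the actuator can only be switched on and off, and never reversed?} A simple pendulum is not: once it rotates in the direction of the torque, it can never be slowed down. For the double pendulum, too, each use of the actuator adds angular momentum of one sign, and gravity alone can remove it.

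The answer depends on the parameters. Let $m_1,r_1$ be the mass and length of the inner pendulum, and $m_2,r_2$ those of the outer one. If $r_2\le r_1/2$, or if $m_1\ge30m_2$, some motions can never be stopped, however large the nonnegative control may be. If $r_2>r_1/2$ and $m_1/m_2$ is small enough, the system is globally controllable by an on-off control of arbitrarily small amplitude. So the lengths for which some choice of masses gives a controllable system are exactly those with $r_2>r_1/2$. We do not classify all intermediate masses.

Controls of one sign were treated for linear systems by Saperstone and Yorke \cite{SY} and Brammer \cite{Bra}, and by local bracket tests in \cite{GB}. Caillau {\it et al} \cite{CDHP} obtained global results when the drift is periodic. Vaidya and Mezi\'c \cite{VM} showed that controls of both signs can remove the invariant curves of a twist map. These results do not decide our question, which concerns a drift with both invariant tori and resonances, at all energies. We show that the tori act as one-way barriers, and that an elliptic periodic orbit can act as a brake.

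Section 2 describes the system, and Section 3 collects the classical results that we use. Section 4 contains the theorems and their proofs, with the two longest computations at the end. Section 5 comments on the model and on the cases left open.

\section{Double pendulum with a one-way actuator}

Two point masses are carried by massless rods. The first rod is hinged at the origin and the second at the first mass. The angles $\theta=(\theta_1,\theta_2)\in\mathbb T^2$ are measured from the upward vertical. We choose units in which $m_1+m_2=r_1+r_2=g=1$, and put
\[
\nu=m_1,\quad \mu=m_2,\quad A=r_1^2,\quad B=\mu r_2^2,\quad C=\mu r_1r_2,\quad \phi=\theta_2-\theta_1,\quad x=\cos\phi .
\]
The kinetic and potential energies are
\[
T=\tfrac12\bigl(A\dot\theta_1^2+2Cx\,\dot\theta_1\dot\theta_2+B\dot\theta_2^2\bigr),\qquad V=r_1\cos\theta_1+\mu r_2\cos\theta_2 .
\]
For a constant covector $b=(b_1,b_2)\neq0$, the actuator applies the torque $b_iu$ to the $i$th link. With $H=T+V$, the equations on $M=T^*\mathbb T^2$ are
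\begin{equation}\label{eq:sys}
\dot z=f(z)+u\,h(z),\qquad z=(\theta,p),\qquad h=b_1\p_{p_1}+b_2\p_{p_2},
\end{equation}
where $f$ is the Hamiltonian vector field of $H$. The system of \cite{Cai} is the case $b=\pm(m_1,m_2)$. The pendubot is $b=(1,0)$ and the acrobot is $b=(-1,1)$. The reflection $z\mapsto-z$ replaces $b$ by $-b$, so we assume that $\sigma=b_1+b_2\ge0$.

We call \eqref{eq:sys} \emph{one-way controllable} if, for every $\bar u>0$, any state can be steered to any other by a piecewise constant control with values in $\{0,\bar u\}$. We call it \emph{obstructed} if there is a nonempty closed subset of $\{H>\max V\}$ which is not left by any trajectory with a locally integrable control $u\ge0$. From such a set the pendulum can never be brought to rest.

It is convenient to separate the overall rotation from the change of shape. Let
\begin{gather*}
k^2=A+B+2Cx,\qquad D=AB-C^2x^2,\qquad a=\sqrt D/k,\\
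\psi=\theta_1+\int_0^\phi\frac{B+C\cos s}{k(s)^2}\,ds,\qquad J=k^2\dot\psi=p_1+p_2,\qquad N=a\dot\phi .
\end{gather*}
The minimum of $k$ is $k_-=k(\pi)$, and $k_-^2=\nu r_1^2+\mu(r_1-r_2)^2$. The kinetic norm is given by $\|p\|^2=2T=J^2/k^2+N^2$. The free motion is
\begin{equation}\label{eq:free}
\dot\phi=N/a,\qquad \dot\psi=J/k^2,\qquad \dot J=-V_\psi,\qquad a\dot N=J^2k'/k^3-V_\phi .
\end{equation}
The control field $h$ and the power $w=hH=b\cdot\dot\theta$ are
\begin{equation}\label{eq:h}
h=\sigma\,\p_J+\frac{\tau}{k\sqrt D}\,\p_N,\qquad w=\frac{\sigma J}{k^2}+\frac{\tau N}{k\sqrt D},
\end{equation}
where $\tau(\phi)=b_2(A+Cx)-b_1(B+Cx)$.

Let $f_\e$ be the Hamiltonian field of $T+\e V$. The scaling $p\mapsto\sqrt\e\,p$ takes the orbits of $f$ of energy $1/(2\e)$ to the orbits of $f_\e$ of energy $1/2$. The geodesic field $f_0$ has the first integral $c=J/\|p\|$. The value of $c$ at $p=b$ is $c_b(\phi)=\sigma/\|b\|$, where
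\begin{equation}\label{eq:norm}
\|b\|^2=\frac{Bb_1^2-2Cx\,b_1b_2+Ab_2^2}{D}\ \ge\ \max\Bigl(\frac{b_1^2}{A},\frac{b_2^2}{B}\Bigr).
\end{equation}

\section{Classical results from control theory and dynamics}

For a family $\F$ of analytic vector fields, let $\Lie_z\F$ be the value at $z$ of the Lie algebra that it generates. The family is bracket-generating at $z$ if $\Lie_z\F$ is the whole tangent space. The next three facts are in \cite{AS,Jur}.

\begin{proposition}\label{prop:cl}
Let $\F$ be an analytic family on a manifold of dimension $d$.
\begin{enumerate}
\item[(a)] {\rm(Hermann--Nagano)} The dimension of $\Lie_z\F$ is constant on each orbit of $\F$.
\item[(b)] {\rm(Krener)} If $\F$ is bracket-generating at $z$, there are $X_1,\dots,X_d\in\F$ such that $t\mapsto e^{t_dX_d}\cdots e^{t_1X_1}z$ has rank $d$ at arbitrarily small points $t$ with positive coordinates. If $\F$ is bracket-generating everywhere, each attainable set lies in the closure of its interior.
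\item[(c)] {\rm(Chow--Rashevsky)} If $\F$ is bracket-generating at $z$, the trajectories of $\pm\F$ which start at $z$ and stay in a given neighbourhood of $z$ cover a neighbourhood of $z$.
\end{enumerate}
\end{proposition}

We use Poincar\'e recurrence in the following form.

\begin{proposition}\label{prop:rec}
Let a volume-preserving flow leave invariant an open set $\Omega$ of finite volume. If a set $\cT$ is forward invariant and is the closure of its interior, then $\cT\cap\Omega$ is invariant in both directions of time.
\end{proposition}

Indeed, a forward image of $\cT\cap\Omega$ is a subset of the same volume which is closed in $\Omega$. It therefore contains the interior of $\cT\cap\Omega$, and hence all of it.

\begin{proposition}[Nagumo, see \cite{Aub}]\label{prop:nag}
Let $K$ be a relatively closed subset of an open set $\Omega\subset\R^d$, and let $X$ be a smooth vector field on $\Omega$. If $\liminf_{t\downarrow0}t^{-1}\operatorname{dist}(z+tX(z),K)=0$ for all $z\in K$, then forward trajectories of $X$ that start in $K$ stay in $K$ as long as they stay in $\Omega$.
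\end{proposition}

\begin{proposition}[Kolmogorov, Moser \cite{Mos}]\label{prop:kam}
Let a Hamiltonian $K_\e(I,\vartheta)$ be real analytic in the action-angle variables and in $\e$, with $K_0=K_0(I)$. Suppose that $\nabla K_0(I_0)$ is Diophantine and that $\nabla^2K_0(I_0)$ is invertible. Then the torus $I=I_0$ continues, for small $|\e|$, to an invariant torus of $K_\e$ whose embedding is analytic in $(\vartheta,\e)$.
\end{proposition}

\begin{proposition}[MacKay--Meiss \cite{MM}, see also \cite{BT}]\label{prop:hill}
Consider a periodic orbit of a composition of area-preserving twist maps with generating functions $S_j(\psi,\psi')$. Let $P$ be its monodromy matrix and $\cS=\sum_jS_j(\psi_j,\psi_{j+1})$ the periodic action. Then
\[
\operatorname{tr}P-2=\det(\nabla^2\cS)\Big/\prod_j(-\p_\psi\p_{\psi'}S_j).
\]
\end{proposition}

A periodic orbit is called \emph{elliptic} if $|\operatorname{tr}P|<2$, where $P$ is the linearized return map within the energy level.

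\section{Controllability analysis}

We begin with the obstruction.

\begin{theorem}\label{thm:obs}
System \eqref{eq:sys} is obstructed in each of the following cases:
\begin{enumerate}
\item[(i)] $c_b<k_-$ for all $\phi$;
\item[(ii)] $\sigma>0$, and $c_b^2+\min c_b^2>k^2$ for all $\phi$;
\item[(iii)] $\sigma>0$, $\tau$ does not change sign, and $c_b^2+k_-^2>k^2$ for all $\phi$.
\end{enumerate}
\end{theorem}

\begin{pf}
Write $(J/k,N)=\|p\|(\cos\chi,\sin\chi)$, and let $\beta(\phi)\in[-\pi/2,\pi/2]$ be the value of $\chi$ at $p=b$. Then $k\cos\beta=c_b$, the sign of $\beta$ is that of $\tau$, and
\begin{equation}\label{eq:ang}
w=\|b\|\,\|p\|\cos(\chi-\beta),\qquad h\chi=\frac{\|b\|}{\|p\|}\sin(\beta-\chi).
\end{equation}
For $|c|<k_-$ put $\chi_c=\arccos(c/k)$. The graphs $\chi=\pm\chi_c(\phi)$ in $\{\|p\|=1\}$ are invariant tori of $f_0$. We claim that two of these graphs, $\chi^-$ and $\chi^+$, satisfy
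\begin{equation}\label{eq:wedge}
\beta-\pi/2<\chi^-<\beta<\chi^+<\beta+\pi/2\qquad\text{for all }\phi .
\end{equation}
The claim is unchanged if $\beta$ is replaced by $-\beta$.
\begin{itemize}
\item In case (i), $\beta$ never vanishes, and we may take $\beta>0$. Use $\chi^-=\chi_c$ with $\max c_b<c<k_-$, and $\chi^+=\chi_{c'}$ with $c'<0$ close to $0$.
\item In case (ii), use $\chi^\pm=\pm\chi_c$ with $c$ slightly less than $\min c_b\le k_-$. Then $|\beta|<\chi_c$. Also $\cos^2\beta+\cos^2\chi_c>1$, which means that $|\beta|+\chi_c<\pi/2$.
\item In case (iii), we may take $0\le\beta<\pi/2$. Use $\chi^-=-\chi_c$ with $c$ slightly less than $k_-$, and $\chi^+=\chi_{c'}$ with $c'>0$ close to $0$.
\end{itemize}

On the torus $\pm\chi_c$, the advance of $\psi$ during one turn of $\phi$ is
\[
\int_0^{2\pi}\frac{c\,a}{k\sqrt{k^2-c^2}}\,d\phi ,
\]
and this has a positive derivative in $c$. Since \eqref{eq:wedge} is an open condition, we may assume that both tori are Diophantine. The Hamiltonian $K_\e=T/(1-2\e V)$ is homogeneous of degree two in $p$. The frequency map of $K_0$ is thus homogeneous of degree one, and its direction has a nonzero derivative in $c$. So it is nondegenerate, and Proposition \ref{prop:kam} applies.

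By homogeneity the perturbed tori can be rescaled to the level $K_\e=1/2$. This is the level $T+\e V=1/2$, and on it $K_\e$ and $T+\e V$ have the same orbits. We obtain analytic functions $\chi^\pm(\theta,\e)$, equal to $\chi^\pm$ at $\e=0$, such that for large $H$ the field $f$ is tangent to the zero sets of
\[
F^\pm=\pm\bigl(\chi^\pm(\theta,1/(2H))-\chi\bigr).
\]
Let $\cT=\{H\ge E,\ F^+\ge0,\ F^-\ge0\}$, with $E$ large. By \eqref{eq:ang} and \eqref{eq:wedge}, $hH>0$ on $\cT$. On $F^\pm=0$ we have
\[
hF^\pm=\frac{\|b\|}{\|p\|}\bigl(\pm\sin(\chi^\pm-\beta)+O(1/H)\bigr)>0 .
\]
Near a point of a face $F=0$ of $\cT$, every trajectory with $u\ge0$ therefore satisfies $\dot F\ge-\mathrm{const}\,|F|$. By Gronwall's inequality it cannot leave $\cT$.\bbox
\end{pf}

The main result concerns a light inner bob. For $b\ne0$ define the length
\[
\varrho(b)=\frac{|b_1+b_2|}{\max(|b_1|/r_1,\ |b_2|/r_2)} .
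\]
One always has $\varrho\le r_1+r_2$, with equality exactly when $b_1r_2=b_2r_1$.

\begin{theorem}\label{thm:main}
Fix $r_1,r_2>0$ and $b^0\ne0$, and let $\varrho=\varrho(b^0)$. For all sufficiently small $m_1/m_2>0$ and all $b$ sufficiently close to $b^0$, system \eqref{eq:sys} is
\begin{enumerate}
\item[(a)] obstructed, if $\varrho<|r_1-r_2|$;
\item[(b)] one-way controllable, if $|r_1-r_2|<\varrho<r_1+r_2$.
\end{enumerate}
\end{theorem}

The hypothesis of (b) says that $r_1$, $r_2$ and $\varrho$ are the sides of a nondegenerate triangle. Before the proof we draw the consequences for the system of \cite{Cai}.

\begin{corollary}\label{cor:pidp}
Let $b=(m_1,m_2)$. If $r_2\le r_1/2$, or if $m_1\ge30m_2$, then \eqref{eq:sys} is obstructed. If $r_2>r_1/2$, then it is one-way controllable for all sufficiently small $m_1/m_2$.
\end{corollary}

\begin{pf}
As $\nu\to0$ we have $b\to(0,1)$, and $\varrho(0,1)=r_2$. So the last assertion is Theorem \ref{thm:main}(b).

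For the first, put $\ell=r_2/r_1$. The conditions of Theorem \ref{thm:obs} are homogeneous in the lengths, so we may use $r_1$ as the unit. Then $k^2=1+2\mu\ell x+\mu\ell^2$, $\tau=\mu[1-\nu\ell^2+(\mu-\nu)\ell x]$, and
\[
c_b^{-2}=\nu^2+\frac{\mu(1/\ell-\nu x)^2}{1-\mu x^2}\ge\max(\nu^2,\mu/\ell^2).
\]
The inequality in (iii) becomes
\begin{equation}\label{eq:iii}
2\mu(1+x)(\nu^2\ell-2\mu\nu x+\mu/\ell)+\mu x^2<1 .
\end{equation}
Its left side is convex in $x$, because $4\mu\nu\le1$, and it equals $\mu$ at $x=-1$. So \eqref{eq:iii} need only be checked at $x=1$.

Let $\ell\le1/2$. Then $\tau>0$ and $k_-^2\ge1-3\mu/4$. If $\mu>1/3$, then $\mu k_-^2>1/4\ge\ell^2$. If $4\ell^2/3<\mu\le1/3$, then $\mu k_-^2\ge3\mu/4>\ell^2$. In both cases (i) holds. In the remaining case $\mu\le4\ell^2/3$, we have $\mu\le1/3$ and $\mu/\ell\le2/3$. At $x=1$ the left side of \eqref{eq:iii} is then at most $\frac{17}3\mu-12\mu^2+10\mu^3$. This function is increasing and equals $25/27$ at $\mu=1/3$, so (iii) holds.

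Now let $m_1\ge30m_2$. If $\ell\ge3$, then $\nu^2k_-^2\ge(1-2\mu)(1+3\mu)>1$, and (i) holds. If $1/2\le\ell\le3$, then $k^2\le1+15\mu<3/2$ and $c_b^{-2}\le1+9\mu/\nu\le13/10$, and (ii) holds.\bbox
\end{pf}

The proof of Theorem \ref{thm:main} needs several lemmas. Call a nonempty set $\cT\subset M$ a \emph{trap} if it is the closure of its interior, is invariant under $e^{tf}$ for all $t\in\R$, and is invariant under $e^{sh}$ for $s\ge0$. The first two lemmas reduce controllability to showing that every trap contains states of low energy.

\begin{lemma}\label{lem:bg}
Let $\sigma\ne0$. For every $\e\ge0$, the family $\{f_\e,h\}$ is bracket-generating on each of its orbits on which $\phi$ is not constant. The family $\{f,h\}$ is bracket-generating everywhere.
\end{lemma}

\begin{pf}
Locally, $h$ is the Hamiltonian field of $-W$, where $W=b\cdot\theta$. Taking Poisson brackets, we find in the Lie algebra the Hamiltonian fields of $W$, of $\|b\|^2$, and of the time derivatives of these two functions. By \eqref{eq:norm}, $\|b\|^2$ is a nonconstant analytic function of $\phi$. Where its derivative is not zero, $W$ and $\|b\|^2$ are coordinates on $\mathbb T^2$, because $\sigma\ne0$. There the four functions are coordinates on $M$. The first assertion now follows from Proposition \ref{prop:cl}(a).

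Suppose that $\phi$ is constant on an orbit of $\{f,h\}$. Then $N=0$ on that orbit. By \eqref{eq:h}, $J$ takes all real values over each of its configurations, and so $\theta_1$ is not constant. The last equation of \eqref{eq:free} gives $k'=0$ and $V_\phi=0$. But when $\sin\phi=0$,
\[
k^2V_\phi=r_1(B+Cx)\sin\theta_1-\mu r_2(A+Cx)\sin\theta_2=\mu\nu r_1r_2^2\sin\theta_1 .
\]
This forces $\theta_1$ to be constant, a contradiction.\bbox
\end{pf}

\begin{lemma}\label{lem:low}
Let $\sigma\ne0$ and $U=\{H<-|r_1-\mu r_2|\}$. If every trap meets $U$, then \eqref{eq:sys} is one-way controllable.
\end{lemma}

\begin{pf}
Fix $\bar u>0$, and let $\mathcal A_z$ be the set attainable from $z$ with values $\{0,\bar u\}$. By Lemma \ref{lem:bg} and Proposition \ref{prop:cl}(b), $\cT=\overline{\mathcal A_z}$ is the closure of its interior. Proposition \ref{prop:rec}, applied to the sets $\{H<E\}$, shows that $\cT$ is invariant under $\pm f$. By the product formula for flows, it is then forward invariant under $h$ and under every $f+uh$ with $u\ge0$. In particular $\cT$ is a trap, and so it meets $U$.

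On $U$ neither angle is $0$ modulo $2\pi$. Taking $\theta\in(0,2\pi)^2$, we see that $U$ is connected and that $W=b\cdot\theta$ is a bounded single-valued function on it. Let $y\in\cT\cap U$, and choose $E$ with $H(y)<E<-|r_1-\mu r_2|$. For small $u>0$, the set $\{H-uW<E\}\cap U$ contains $y$, is relatively compact in $U$, and is invariant under $f+uh$. By Proposition \ref{prop:rec}, $\cT$ is invariant near $y$ under $\pm(f+uh)$. By Proposition \ref{prop:cl}(c), it contains a neighbourhood of $y$. Hence $\overline{\mathcal A_z}\supset U$ for every $z$.

Let $R(\theta,p)=(\theta,-p)$. Time reversal shows that $y\in\mathcal A_z$ if and only if $Rz\in\mathcal A_{Ry}$. Given any $z'$, there is $y\in U\cap\mathcal A_{Rz'}$. Then $z'$ is attainable from $Ry\in U\subset\overline{\mathcal A_z}$, and so $z'\in\overline{\mathcal A_z}$. Thus $\mathcal A_z$ is dense. The set of points from which a given state is attainable has nonempty interior, by Proposition \ref{prop:cl}(b), so it meets $\mathcal A_z$.\bbox
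\end{pf}

The next lemma provides the brake. It is a nonlinear relative of the conditions in \cite{SY,Bra}, which exclude real eigenvalues, and it uses the transported cone of control directions, as in \cite{CDHP}.

\begin{lemma}\label{lem:ell}
Let $\Gamma$ be an elliptic periodic orbit of $f$ with $H>\max V$, on which $w$ takes both signs. Then $\Gamma$ does not meet the boundary of any trap.
\end{lemma}

\begin{pf}
Suppose that $z\in\Gamma\cap\p\cT$, and put $h_t=(e^{-tf})_*h$. In a chart at $z$, choose points $y_j\notin\cT$ tending to $z$, and nearest points $z_j\in\cT$. The set $\cT$ is forward invariant under $\pm f$ and under each $h_t$. So the scalar product of $y_j-z_j$ with each of these fields at $z_j$ is at most zero. Normalizing and passing to a limit, we obtain a covector $\eta\ne0$ at $z$ with
\[
\eta(f)=0,\qquad \eta(h_t)\le0\quad\text{for all }t\in\R .
\]

The annihilator of $f(z)$ splits as $\R\,dH\oplus\Pi$. The monodromy fixes $dH$, and on the plane $\Pi$ it is conjugate to a rotation through an angle which is not a multiple of $\pi$. Write $\eta=s\,dH+\eta_0$ accordingly. Add multiples of the period to $t$ and average. This gives $s\,w(e^{tf}z)\le0$ for all $t$, so $s=0$ and $\eta_0\neq0$.

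The closure of the orbit of $\eta_0$ under the rotation spans $\Pi$ and has barycentre zero. Since $h_t(z)$ is nonpositive on this set, it is annihilated by all of $\Pi$. Hence $f(z)$ and all the vectors $h_t(z)$ lie in one plane. Differentiating in $t$, we find that $f$, $h$ and $[f,h]$ are linearly dependent along $\Gamma$. The field $h$ is vertical, while $f$ and $-[f,h]$ project to the velocities whose momenta are $p$ and $b$. So $p$ is a multiple of $b$ along $\Gamma$. At a zero of $w$ this gives $p=0$, contradicting $H>\max V$.\bbox
\end{pf}

We find suitable orbits in the limit $\nu\to0$. As in Birkhoff's flattening of an ellipsoid, this limit is a billiard. We allow gravity of any size and direction by putting
\[
V_\gamma=\re\,\gamma\bigl(r_1e^{i\theta_1}+\mu r_2e^{i\theta_2}\bigr),\qquad\gamma\in\mathbb C .
\]
At $\nu=0$ and for $|\phi|<\pi$, the position of the outer bob is $Z=ke^{i\psi}$, and $a=|k'|$. On each side $\pm\phi>0$, equations \eqref{eq:free} describe a projectile in the annulus $|r_1-r_2|<|Z|<1$, with potential $\re\,\gamma Z$ and $N=\mp\dot k$.

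Let $\Sigma=\{\phi=0\}$, with coordinates $(\psi,J,N)$. It lies over the outer circle. A \emph{flight} is an arc of a projectile trajectory inside the annulus whose two ends lie on the outer circle and are transversal to it. On either side, a flight gives a passage from $\Sigma$ to $\Sigma$ during which $N$ changes sign.

\begin{lemma}\label{lem:hop}
Near the data of a flight, the forward and backward return maps to $\Sigma$, and the action $\int p\,d\theta$ of the passage, are defined for small $\nu\ge0$. They are smooth in $(\psi,J,N,\gamma)$, and they and all their derivatives are jointly continuous in these variables and $\nu$.
\end{lemma}

\begin{pf}
Near the ends of the flight $N\ne0$, and we use $\phi$ as the independent variable:
\[
\frac{d\psi}{d\phi}=\frac{aJ}{k^2N},\qquad\frac{dJ}{d\phi}=-\frac{aV_\psi}{N},\qquad\frac{dN}{d\phi}=\frac{J^2k'/k^3-V_\phi}{N}.
\]
The action has derivative $a(N^2+J^2/k^2)/N$. The function $a$ is continuous in $(\phi,\nu)$, also at $(0,0)$. So the right sides, and their derivatives in $(\psi,J,N,\gamma)$, are continuous in all variables. On the rest of the flight $0<|\phi|<\pi$, where \eqref{eq:free} is smooth in all variables, including $\nu$. The parts are joined at transversal crossings of a level of $\phi$.\bbox
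\end{pf}

Without gravity, the billiard has a circle of orbits along regular $q$-gons. Gravity selects an elliptic one.

\begin{lemma}\label{lem:family}
Let $q$ be an odd prime with $\cos(\pi/q)>|r_1-r_2|$, and let $\delta>0$. There are $\nu_0,\e_0>0$ such that, for every $\nu\in(0,\nu_0)$, there is a continuous curve $z_\e\in\Sigma$, $0\le\e\le\e_0$, with the following properties.
\begin{enumerate}
\item[(a)] The $f_\e$-orbit of $z_\e$ is periodic and has energy $1/2$. It is elliptic if $\e>0$.
\item[(b)] At its crossings with $\Sigma$, $(J,N)$ is within $\delta$ of $(\cos\frac\pi q,\pm\sin\frac\pi q)$, and the signs alternate.
\end{enumerate}
\end{lemma}

It is important that $\e_0$ does not depend on $\nu$. We postpone the proof of this lemma and deduce the theorem.

\begin{pot}
As $\nu\to0$ and $b\to b^0$, we have $k_-\to|r_1-r_2|$, and \eqref{eq:norm} gives $\limsup\max c_b\le\varrho$. So (a) follows from Theorem \ref{thm:obs}(i).

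Assume the hypothesis of (b). Then $\sigma>0$, and the limit $b_2^0r_1-b_1^0r_2$ of $\tau(0)$ is not zero. Reversing the orientation of $\phi$ if necessary, we assume that this limit is positive. At $\nu=0$, with $s_i=b^0_i/r_i$, we have
\[
\|b^0\|^2=\frac{s_1^2-2xs_1s_2+s_2^2}{1-x^2}.
\]
The infimum of this over $|x|<1$ is $\max(s_1^2,s_2^2)$. Hence there is a fixed $\phi_*\in(0,\pi)$ with $c_b(\phi_*)>k_-$ for all $(\nu,b)$ near $(0,b^0)$.

Choose an odd prime $q$ and $0<\delta<\min(\frac14,\sin\frac\pi q)$ with $\cos\frac\pi q-\delta>\varrho$. Apply Lemma \ref{lem:family}, taking $\e_0\le1/144$. For $(\nu,b)$ near $(0,b^0)$ we then have
\begin{equation}\label{eq:c}
k_-<c_b(\phi_*)\le\max c_b<c(z_0)<k(0).
\end{equation}
Since $D(0)\to0$, formula \eqref{eq:h} shows that $w$ takes both signs on all the orbits of Lemma \ref{lem:family}. For $\e>0$, let $\Gamma_\e$ be the corresponding orbit of $f$, of energy $1/(2\e)$.

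\medskip
\emph{Step 1: every trap $\cT$ contains $\Gamma_\e$ for some $\e\in(0,\e_0]$.} Here $\nu$ and $b$ are fixed. Let $\cT_\e$ be the image of $\cT$ under $p\mapsto\sqrt\e\,p$. Let $\cT_0$ be the set of limits of sequences $y_j\in\cT_{\e_j}$ with $\e_j\to0$. It is a closed cone, invariant under $\pm f_0$ and forward invariant under $h$. If $\cT$ or $\cT_0$ has a point over $\theta$, then moving far along $h$ and rescaling shows that $(\theta,b)\in\cT_0$.

Since $\cT$ has interior, $\cT_0$ contains a point $(\theta,b)$ with $|\phi|<\pi$. If $c_b(\phi)\le k_-$, then $N^2=\|p\|^2(1-c^2/k^2)$ stays positive along its geodesic while $|\phi|<\pi$. That geodesic therefore passes over $\phi_*$, in one direction of time or the other. So in all cases $\cT_0$ contains a point at which $c=c_0\in(k_-,\max c_b]$.

On the geodesic through this point, $\phi$ oscillates about $0$. Follow it to a crossing of $\Sigma$ with $N<0$, and then follow $h$ until $N=0$. Along this segment $c$ takes all values between $c_0$ and $k(0)$. For $k_-<c<k(0)$, the set $\{\|p\|=1,\ J=c\}$ is a single invariant torus of $f_0$. The advance of $\psi$ during one oscillation is analytic in $c$, and it tends to infinity as $c\downarrow k_-$. For a dense set of values of $c$, every geodesic on the torus is therefore dense in it. Thus $\cT_0\supset\{c_0\le c\le k(0)\}$, which by \eqref{eq:c} is a neighbourhood of $z_0$.

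By Lemma \ref{lem:bg}, $\{f_0,h\}$ is bracket-generating at $z_0$. Apply Proposition \ref{prop:cl}(b) to $\{-f_0,-h\}$, and invert the resulting composition of flows. We get a point $y\in\cT_0$ and fields $X_i\in\{f_0,h\}$ such that
\[
t\mapsto e^{t_4X_4}\cdots e^{t_1X_1}y
\]
takes the value $z_0$, with rank four, at a point $t$ with positive coordinates. Choose $y_j\in\cT_{\e_j}$ with $y_j\to y$ and $\e_j\to0$. Replacing $y$ by $y_j$ and $f_0$ by $f_{\e_j}$ changes this map by a $C^1$-small amount. Hence, for large $j$, the sets $\cT_{\e_j}$ contain a fixed neighbourhood of $z_0$. In particular $z_{\e_j}\in\cT_{\e_j}$, and so $\Gamma_{\e_j}\subset\cT$.

\medskip
\emph{Step 2: every trap contains $\Gamma_{\e_0}$.} The orbits $\Gamma_\e$, $0<\e\le\e_0$, form a connected set. It meets the trap by Step 1, and it avoids the boundary of the trap by Lemma \ref{lem:ell}.

\medskip
\emph{Step 3: for $(\nu,b)$ near $(0,b^0)$, every trap meets $U$.} Suppose not. Then there are parameters $(\nu_j,b^j)\to(0,b^0)$ and traps $\cT^j$ disjoint from the corresponding sets $U$. Let $\cT^*$ be the closed set of all subsequential limits, in the coordinates $(\psi,J,N)$, of points of $\cT^j\cap\Sigma$.

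By Lemma \ref{lem:hop}, $\cT^*$ is invariant under flights with $\gamma=1$, forward and backward in time. On $\Sigma$ the ratio $hJ/hN=\sigma k\sqrt D/\tau$ tends to zero, and $hN>0$. So $\cT^*$ is also invariant under any increase of $N$ with $(\psi,J)$ fixed. Put
\[
K=\{(\psi,J):(\psi,J,0)\in\cT^*\}.
\]
By Step 2 and the choice of $\delta$ and $\e_0$, the set $\cT^*$ has a point with $N<0$ and $J\ge3$. So $K$ has a point with $J\ge3$.

Starting from a point of $K$, we may raise $N$ to any positive value and make a flight in either direction of time. The flight ends with $N<0$, and we may then raise $N$ to zero. Thus $K$ is invariant under all flights, with any radial velocity at the start.

Let $(\psi,J)\in K$ satisfy $P:=J^2-\cos\psi>0$, and let the radial velocity be $-n$, with $n\neq0$ small and of either sign. Then $Z(t)=e^{i\psi}+t(-n+iJ)e^{i\psi}-t^2/2$, and
\[
|Z(t)|^2-1=-2nt+(P+n^2)t^2+(n\cos\psi+J\sin\psi)t^3+t^4/4 .
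\]
The flight ends at $t=2n/P+O(n^2)$, at a point
\begin{equation}\label{eq:slide}
(\psi',J')=(\psi,J)+t\,(J,\sin\psi)+O(t^2).
\end{equation}
Differentiating the quartic, we find that the radial velocity there is $n'=n+\frac12J\sin\psi\;t^2+O(t^3)$. Put $e=J^2/2+\cos\psi$. Conservation of energy gives $e'-e=(n^2-n'^2)/2$. Hence
\begin{equation}\label{eq:loss}
e'<e\qquad\text{if }J\sin\psi>0\text{ and }n>0\text{ is small}.
\end{equation}

By \eqref{eq:slide} and Proposition \ref{prop:nag}, within $\{P>0\}$ the set $K$ is invariant in both directions of time under the simple pendulum flow $\dot\psi=J$, $\dot J=\sin\psi$. This flow conserves $e$. Its orbit through a point with $J\ge3$ stays in $\{P>0\}$ and reaches $\psi=\pi$ with $J>0$. So there is a least $J_*\ge0$ with $(\pi,J_*)\in K$.

Suppose that $J_*>0$. Follow the pendulum flow backward from $(\pi,J_*)$ for a short time, make one very short flight as in \eqref{eq:loss}, and follow the flow forward to $\psi=\pi$. We arrive at a point of $K$ with $0<J<J_*$, which is impossible. So $J_*=0$. Along a subsequence, $\cT^j$ then contains points whose energy tends to $-1<-|r_1-r_2|$. These points eventually lie in $U$, a contradiction.

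Lemma \ref{lem:low} now gives (b).\bbox
\end{pot}

It remains to construct the elliptic orbits.

\begin{pol}
Fix the energy $T+V_\gamma=1/2$. For $\nu=0$ and $\gamma=0$, a flight is the twist map $(\psi,J)\mapsto(\psi+2\arccos J,J)$. By Lemma \ref{lem:hop}, for small $\nu$ and $\gamma$ the passages through $\pm\phi>0$ with $\psi'-\psi$ near $2\pi/q$ are twist maps. Their actions $S^\pm(\psi,\psi';\gamma)$ are generating functions: $dS^\pm=J'd\psi'-J\,d\psi$. Rotating the plane gives
\[
S^\pm(\psi+s,\psi'+s;\gamma)=S^\pm(\psi,\psi';e^{is}\gamma).
\]
For $\xi=(\xi_j)_{j\in\Z/2q}$ put $\psi_j=2\pi j/q+\xi_j$ and
\[
\cS(\xi;\gamma)=\sum_{j=0}^{2q-1}S^{\pm}(\psi_j,\psi_{j+1};\gamma),
\]
with alternating signs. Critical points of $\cS$ give periodic orbits, since $J$ matches at each crossing, and then so does $N$.

At $\nu=0$, $\gamma=0$, we have $S^\pm=2\sin\frac{\psi'-\psi}2$. The point $\xi=0$ is critical, with Hessian form $-\frac12\sin\frac\pi q\sum(\xi_{j+1}-\xi_j)^2$. This is negative definite on the hyperplane $\sum\xi_j=0$. For small $\nu$ and $\gamma$, the restriction of $\cS$ to this hyperplane therefore has a unique critical point $\xi(\gamma)$ near $0$. Let $G_\nu(\gamma)$ be the critical value. It is smooth in $\gamma$, with derivatives continuous in $(\nu,\gamma)$.

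Let $\lambda=e^{2\pi i/q}$. Shifting the indices by two shows that $G_\nu(\lambda^2\gamma)=G_\nu(\gamma)$. Since $q$ is odd, $G_\nu$ is invariant under $\gamma\mapsto\lambda\gamma$. Its Taylor polynomial of degree $q$ thus contains only $\gamma^q$, $\bar\gamma^q$ and powers of $\gamma\bar\gamma$. Hence
\begin{equation}\label{eq:G}
G_\nu(\e e^{is})=Q_\nu(\e^2)+2\e^q\re(\kappa_\nu e^{iqs})+O(\e^{q+1}),
\end{equation}
where $Q_\nu$ is a polynomial and $\kappa_\nu$ is continuous in $\nu$. The estimate holds in $C^2$ with respect to $s$, uniformly in $\nu$.

Lemma \ref{lem:arith} below shows that $\kappa_0\ne0$. So for $\nu<\nu_0$ and $0<\e\le\e_0$, the function \eqref{eq:G} of $s$ has a nondegenerate maximum and a nondegenerate minimum. Both can be chosen continuous in $\e$, with limits as $\e\to0$. Each of them gives a critical point $\xi(\e e^{is})+s(1,\dots,1)$ of $\cS(\,\cdot\,;\e)$.

At such a point, $\det\nabla^2\cS$ is a positive multiple of the determinant of the Hessian on the hyperplane, times the second derivative of \eqref{eq:G} in $s$. It therefore has opposite signs on the two branches. By Proposition \ref{prop:hill}, the trace of the monodromy is less than $2$ along one branch. At $\nu=\e=0$ the monodromy is a shear, with trace $2$. After decreasing $\nu_0$ and $\e_0$, the trace is greater than $-2$ and (b) holds.\bbox
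\end{pol}

The coefficient $\kappa_0$ arises only at order $q$ of perturbation theory. Similar high-order breakups in deformed circular billiards were studied in \cite{MTR}, and the circular billiard with gravity in \cite{CDL}. To isolate $\kappa_0$ we keep one of the two exponentials in the potential, as in the semistandard map of Greene and Percival \cite{GP}. We then reduce modulo a prime ideal above $q$.

\begin{lemma}\label{lem:arith}
For every odd prime $q$ as in Lemma \ref{lem:family}, $\kappa_0\ne0$.
\end{lemma}

\begin{pf}
Let $\nu=0$. Both $S^\pm$ equal the action $S$ of a parabola. With $d=2\sin\frac{\psi'-\psi}2$, this is the stationary value in $t$, near $t=d$, of
\[
\frac{d^2}{2t}+\frac t2\bigl(1-\re\gamma e^{i\psi}-\re\gamma e^{i\psi'}\bigr)-\frac{\gamma\bar\gamma\,t^3}{24}.
\]
Everything is now analytic, and we may treat $\gamma$ and $\bar\gamma$ as independent. Put $\bar\gamma=0$ and $\gamma=2\alpha$. We must show that the coefficient of $\alpha^q$ in $G_0$ is not zero. With
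\[
y=\alpha e^{i\psi},\quad y'=\alpha e^{i\psi'},\quad \rho=e^{i(\psi'-\psi)/2},\quad \Delta=\sqrt{1-y-y'},
\]
we have $S=-i(\rho-\rho^{-1})\Delta$, and
\begin{equation}\label{eq:dS}
2\p_{\psi'}S=\frac\Delta\rho+(1-2y')\frac\rho\Delta,\qquad-2\p_\psi S=\rho\Delta+\frac{1-2y}{\rho\Delta}.
\end{equation}

Shifting the indices by one is now a symmetry. So the critical point on the hyperplane has the form $i\xi_j=X(\lambda^j\alpha)$, for a power series $X(\zeta)=\sum_{m\ge1}X_m\zeta^m$. Put $Y=\zeta e^X$, so that $y_j=Y(\lambda^j\alpha)$. A subscript $\pm$ will mean that $\zeta$ is replaced by $\lambda^{\pm1}\zeta$. Let $\Lambda(\zeta)$ be the value of $S$ at $y=Y$, $y'=Y_+$, $\rho=e^{i\pi/q}e^{(X_+-X)/2}$. Then $G_0=\sum_j\Lambda(\lambda^j\alpha)$. It suffices to show that $[\zeta^q]\Lambda\ne0$, where $[\zeta^q]$ denotes the coefficient of $\zeta^q$.

\medskip
\emph{The equation for $X$.} At the critical point, all the derivatives $\p\cS/\p\xi_j$ equal one Lagrange multiplier. The multiplier vanishes at $\alpha=0$ and is invariant under $\alpha\mapsto\lambda\alpha$, so it is $O(\alpha^q)$. Let $\rho_j,\Delta_j$ refer to the pair $(\psi_j,\psi_{j+1})$. By \eqref{eq:dS},
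\[
2\frac{\p\cS}{\p\xi_j}=(P_1-P_2)\Bigl(1-\frac{1-2y_j}{P_1P_2}\Bigr),\qquad P_1=\frac{\Delta_{j-1}}{\rho_{j-1}},\quad P_2=\rho_j\Delta_j .
\]
The first factor is not zero at $\alpha=0$. So $P_1P_2=1-2y_j+O(\alpha^q)$. Squaring and taking logarithms, we get, modulo $\zeta^q$,
\begin{equation}\label{eq:X}
X_+-2X+X_-=-\log\Bigl(1-\frac{Y_+-2Y+Y_-}{1-2Y}+\frac{(Y_+-Y)(Y_--Y)}{(1-2Y)^2}\Bigr).
\end{equation}
In particular $X_1=1$.

\medskip
\emph{Integrality.} Let $\varpi=\lambda-1$, and let $\cR$ be the localization of $\Z[\lambda]$ at the prime ideal $(\varpi)$. Its residue field is $\mathbb F_q$, and $(\lambda^m-1)/\varpi\equiv m \pmod\varpi$. We claim that $X_m\in\cR$ for $m<q$.

Assume this for all indices below some $m<q$. Integers prime to $q$ are units of $\cR$, so the coefficients of $Y$ up to degree $m$ lie in $\cR$. Up to that degree, the argument of the logarithm in \eqref{eq:X} is $1$ modulo $\varpi^2$. The logarithm introduces only denominators at most $m$. Hence $\lambda^{-m}(\lambda^m-1)^2X_m\in\varpi^2\cR$, and the claim follows. Consequently the coefficients of $Y$ up to degree $q$ lie in $\cR$.

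Delete from $Y$ all terms of degree greater than $q$. This changes $X=\log(Y/\zeta)$ by $O(\zeta^q)$. Because $\lambda^q=1$, it changes $X_+-X$ only by $O(\zeta^{q+1})$. So $[\zeta^q]\Lambda$ is unaffected, and we may assume that $Y=\zeta(1+v)$, with $v=\zeta+\cdots\in\cR[\zeta]$.

\medskip
\emph{Reduction.} The binomial series for the exponents $\pm1/2$ have coefficients in $\Z[1/2]\subset\cR$. Hence
\[
\frac{ie^{i\pi/q}}{\varpi}\,\Lambda=\frac{Y_+-Y}{\varpi Y}\Bigl(\frac{Y_+}{\lambda Y}\Bigr)^{-1/2}\sqrt{1-Y-Y_+}
\]
lies in $\cR[[\zeta]]$. Write $\sqrt{1-2y}=1+\sum_{m\ge1}g_my^m$, and let a prime denote $d/d\zeta$. Modulo $\varpi$ the series above equals
\[
\frac{\zeta Y'}{Y}\sqrt{1-2Y}=1+\sum_{m\ge1}(-1)^{m-1}\zeta v'v^{m-1}+\sum_{m\ge1}g_m\,\zeta Y'Y^{m-1}.
\]
For any series $F=\zeta+\cdots\in\cR[[\zeta]]$, we have
\[
[\zeta^q]\,\zeta F'F^{m-1}=\frac qm\,[\zeta^q]F^m .
\]
This is $0$ modulo $\varpi$ if $m<q$, is $1$ if $m=q$, and is $0$ if $m>q$. The coefficient of $\zeta^q$ is therefore $1+g_q$ modulo $\varpi$, where
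\[
g_q=-\frac{1\cdot3\cdots(2q-3)}{q!}.
\]
Cancel the factor $q$. The remaining factors of the numerator represent each nonzero residue modulo $q$ once, except $-1$. Hence $g_q\equiv1$, and $1+g_q\equiv2\ne0$ in $\mathbb F_q$.\bbox
\end{pf}

\section{Concluding remarks}

The obstruction of Theorem \ref{thm:obs} is due entirely to the sign constraint when $\sigma\neq0$. By Lemma \ref{lem:bg} and the theorem of Lobry and Bonnard \cite{Lob,Bon}, system \eqref{eq:sys} is then controllable with $|u|\le\bar u$ for all masses and lengths. In particular, the exceptional parameter values excluded in \cite{Cai} need not be excluded.

The question depends on the form of the forcing in \cite{Cai}. The constant covector $b$ is a closed form on $\mathbb T^2$ which is not exact. The inertial force produced by accelerating the pivot horizontally is exact. For that force a constant input only changes the size and direction of gravity, and the resulting motion of the two links is again recurrent.

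Other actuators are covered as well. The acrobot has $c_b=0$, so it is obstructed for all masses and lengths. The pendubot has $c_b\le r_1$ and $\varrho=r_1$. It is obstructed for all masses if $r_2>2r_1$, and it is one-way controllable for small $m_1/m_2$ if $r_2<2r_1$.

The proof of Theorem \ref{thm:main} gives no explicit bound on $m_1/m_2$ and no estimate of the transfer time. It also leaves a range of intermediate masses undecided. For instance, let $b=(m_1,m_2)$ with $m_1=m_2$. Then $\tau$ is constant, and \eqref{eq:iii} holds exactly when $r_1<r_2<2r_1$, so these pendulums are obstructed. The pendulum with equal masses and equal lengths lies on the boundary of this range, and we do not know whether it is one-way controllable.

\end{document}
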